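# On the Optimal Convergence Rate of Discrete Schemes for the Squared-Error Rate-Distortion Function of Bounded Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete schemes compute the rate-distortion function of a continuous source by restricting the reproduction to $n$ nodes. For bounded sources in $\mathbb R^d$, Chen et al. proved that uniform grids have error $O(n^{-1/d})$, and left the design of non-uniform grids open. We determine how far the choice of nodes can improve this rate under squared error, for fixed dimension $d\ge2$, slope $\beta$ and support radius $M$. Every source admits $n$ nodes, depending on the source, with error at most $C\exp(-cn^{1/(d-1)})$. Conversely, if $\beta M^2>(d+2)/2$, we construct a source with a smooth density for which every choice of $n$ nodes has error at least $\exp(-Cn^{1/(d-1)})$. In this range, accuracy $\varepsilon$ therefore takes $\Theta(\log^{d-1}(1/\varepsilon))$ nodes in the worst case. Both bounds also hold at a fixed distortion $D$, the lower one when $D/M^2$ is small.

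## I. Introduction

The rate-distortion function (RDF) gives the least rate at which a memoryless source can be described within a prescribed distortion [1], [2]. On finite alphabets it is computed by the Blahut-Arimoto (BA) algorithm [3], [4] or by its constrained version [5]. For a continuous source, the reproduction space must first be replaced by finitely many nodes, and the cost of each iteration is proportional to their number $n$.

Chen, Wu, Zhang, Wu and Wu [6] proved that this discretization converges. For sources supported in a cube of $\mathbb R^d$, they bounded the error of the uniform grid by $O(n^{-1/d})$. Their complexity estimates rest on the resulting count of $O(\varepsilon^{-d})$ nodes, and they left more efficient, non-uniform grids for future research. Methods that move the nodes, such as the mapping approach [7] and Wasserstein gradient descent [8], raise the same question: how small can the error be when the $n$ nodes are placed in the best possible way?

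We consider squared error. The rate-distortion (RD) problem then coincides with nonparametric maximum likelihood for Gaussian mixtures [8], so results from both subjects apply. For $d=1$ the question is settled. The optimal reproduction of a bounded source has finite support [9], [7], of a size bounded in terms of the slope and the range [10]. For $d\ge2$, Polyanskiy and Sellke [11, Prop. 4.2] showed that no such bound holds, so an approximation rate is needed.

Yang et al. [8, Prop. 4.3] obtained the rate $O(n^{-1/2})$ for sub-Gaussian sources. For bounded sources, the best bound known to us follows from moment matching [12], [13] and uses
$$O\Big(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{d}\Big)$$
nodes. Ma, Wu and Yang [13] proved this order optimal for approximating a general Gaussian mixture with bounded means; see [14, Sec. 1.1] for the $d$-dimensional statement. The same order appears in recent support bounds for estimators fitted to samples from such mixtures [14], [15]. A Gaussian mixture is an unbounded source, however, so the lower bound of [13] does not apply to the bounded sources of [6].

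In this paper we show that, for $d\ge 2$ and sources in a ball of radius $M$ with $\beta M^2>(d+2)/2$, the worst-case number of nodes is
$$\Theta\big(\log^{d-1}(1/\varepsilon)\big),$$
with constants depending on $d$, $M$ and the slope $\beta$. The upper bound lowers the exponent of moment matching from $d$ to $d-1$. The lower bound holds for a single smooth source, at the prescribed slope, for all $n$ and all positions of the nodes. Rotationally invariant sources cannot give this lower bound, since we show that they converge strictly faster. Our results count nodes. They do not bound the time needed to find the best nodes.

The upper bound starts from the familiar fact that an optimal distribution lives on a level set of an analytic function [9], [7], [16]. We approximate the kernel on that set by Weierstrass division, following an idea used by Binyamini and Novikov to count rational points [17].

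The lower bound is the main part of the paper. We construct a hypersurface near a sphere on which all monomials in $d-1$ local coordinates agree with entire functions obeying one common growth bound. It is defined by an infinite composition of quadratic shears, a device from the theory of Fatou-Bieberbach domains [18]–[20]. We then use an interpolation formula to make this hypersurface carry the optimal reproduction of a bounded source. The last step tests against the square of a function vanishing at the nodes. This is the classical argument for cubature lower bounds [21], and is related to the rank argument of [13].

Section II introduces the problems and the notation. Section III proves the upper bounds and Section IV the lower bounds. Section V finds the rate for the uniform source on a ball, and Section VI concludes.

## II. Preliminaries

### A. The Continuous RD Problem

Let $d\ge2$, and let the source distribution $p$ be supported in the ball $B_M=\{x\in\mathbb R^d:|x|\le M\}$. Write $W(A)$ for the probability measures on $A$. For $r\in W(\mathbb R^d)$ and $\beta\ge 0$, put
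$$Z_r(x)=\int e^{-\beta|x-y|^2}dr(y),\qquad f_\beta(r)=-\int\log Z_r\,dp,\qquad F(r,\beta)=f_\beta(r)-\beta D .$$
We write $f$ for $f_\beta$ when $\beta$ is fixed. As in [6], the problems at fixed slope and at fixed distortion are
$$f^*=\inf_r f(r),\qquad R(D)=\sup_{\beta\ge0}\inf_rF(r,\beta).$$

For a finite positive measure $\nu$ on $B_M$, define its potential
$$U_\nu(y)=\int e^{-\beta|x-y|^2}d\nu(x).$$
We use the standard optimality conditions [2] in the following form.

**Lemma 1.** *Let $\beta>0$.*

*(a) For each nonempty compact $A\subseteq B_M$, $f$ has a minimizer on $W(A)$. For any such minimizer $r$, the measure $\nu=p/Z_r$ has mass at most $e^{4\beta M^2}$, and $U_\nu=1$ on $\operatorname{supp}r$. If $A=B_M$, then $f(r)=f^*$ and $U_\nu\le1$ on $\mathbb R^d$.*

*(b) Conversely, let $\nu$ be a finite positive measure on $B_M$ with $U_\nu\le1$ on $\mathbb R^d$, and let $r^*$ be a probability measure on $\{U_\nu=1\}$. Then $r^*$ is supported in $B_M$, and $p=Z_{r^*}\nu$ is a probability measure. For this source and every $r\in W(\mathbb R^d)$,*
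$$f(r)-f(r^*)\ge\frac14\int(Z_r-Z_{r^*})^2d\nu. \tag{1}$$

***Proof:*** (a) The set $W(A)$ is weakly compact, $Z_r\ge e^{-4\beta M^2}$ on $B_M$, and $f$ is continuous on $W(A)$. The derivative of $f((1-\lambda)r+\lambda\delta_y)$ at $\lambda=0^+$ is $1-U_\nu(y)$, so $U_\nu\le1$ on $A$. Since $\int U_\nu dr=1$, equality holds on $\operatorname{supp}r$. Projecting a point $y\notin B_M$ onto $B_M$ brings it strictly closer to every $x\in B_M$. This gives the last assertion of (a), and also the first assertion of (b).

(b) We have $\int Z_{r^*}d\nu=\int U_\nu dr^*=1$. The ratio $q=Z_r/Z_{r^*}$ satisfies $\int q\,dp=\int U_\nu dr\le1$. Hence
$$f(r)-f(r^*)\ge\int(q-1-\log q)\,dp\ge\int(\sqrt q-1)^2dp=\int\big(\sqrt{Z_r}-\sqrt{Z_{r^*}}\big)^2d\nu .$$
As $Z_r,Z_{r^*}\le1$, this implies (1). ∎

### B. Discretization with Arbitrary Nodes

A discrete scheme replaces $W(\mathbb R^d)$ by $W(A)$ for a finite set $A\subset\mathbb R^d$. The least errors attainable with $n$ nodes are
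$$E_n(p,\beta)=\inf_{|A|\le n}\ \min_{r\in W(A)}f(r)-f^*,$$
$$\widehat E_n(p,D)=\inf_{|A|\le n}\ \sup_{\beta\ge0}\ \min_{r\in W(A)}F(r,\beta)-R(D).$$
The nodes may depend on the source, so a lower bound on these quantities applies to every grid, adaptive or not.

### C. Notations and Tools from Analysis

We put $m=d-1$ and $y'=(y_1,\dots,y_m)$. On $\mathbb C^d$, $|y|$ is the Hermitian norm and $y\cdot y=\sum y_i^2$. If $\sigma^2=y\cdot y$, then $2(\operatorname{Re}\sigma)^2=|\sigma^2|+\operatorname{Re}\sigma^2$ shows that
$$|\sigma|\le|y|,\qquad|\operatorname{Re}\sigma|\le|\operatorname{Re}y|. \tag{2}$$
An entire function is called *real* if it is real at real points. The letters $c,C$ denote positive constants that may change from line to line. We use three standard facts.

*Carathéodory's theorem.* Given a probability measure $r$ and $N$ bounded real Borel functions, some probability measure on at most $N+1$ points of $\operatorname{supp}r$ gives these functions the same integrals as $r$.

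*The Paley-Wiener theorem* (a special case of [22, Ch. III, Thm. 4.9]). Let $\Phi$ be a real entire function on $\mathbb C^d$ with $|\Phi(y)|\le C\exp(M|\operatorname{Re}y|+C|y|^{4/5})$. Suppose that $\Phi(i\xi)$, $\xi\in\mathbb R^d$, decays faster than every power of $|\xi|$. Then there is a real $g\in C^\infty(\mathbb R^d)$, supported in $B_{M/2}$, with
$$\Phi(y)=\int e^{2x\cdot y}g(x)\,dx,\qquad\sup|g|\le\int|\Phi(i\xi)|\,d\xi. \tag{3}$$

*Polynomials on a cube.* Let $P$ be a real polynomial in $m$ variables, of degree at most $k$ in each, where $k\ge1$. If the absolute values of its coefficients sum to $1$, then for each $s>0$,
$$\int_{[-s,s]^m}P(u)^2du\ge e^{-Ck},\qquad C=C(m,s). \tag{4}$$
To see this, expand $P$ in the $(k+1)^m$ orthonormal tensor Legendre polynomials of the cube. The absolute coefficients of each of them sum to at most $e^{Ck}$.

## III. Convergence Rate with Adapted Nodes

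We first show that, on a level set of a potential, the kernel can be approximated as well as an analytic function of $d-1$ variables.

**Lemma 2.** *Let $0<\beta_1\le\beta\le\beta_0$, and let $\nu$ be a positive measure on $B_M$ of mass at most $e^{4\beta_0M^2}$. Put $S=\{y\in B_M:U_\nu(y)=1\}$. For every $k\ge1$ there is a space $V_k$ of bounded real Borel functions on $S$, with $\dim V_k\le Ck^m$, such that*
$$\inf_{v\in V_k}\ \sup_{y\in S}\big|e^{-\beta'|x-y|^2}-v(y)\big|\le C2^{-k}\qquad\text{for all }x\in B_M,\ \beta'\in[0,\beta_0].$$
*The constant $C$ depends only on $d,M,\beta_0,\beta_1$.*

***Proof:*** Write $y=(w,z)\in\mathbb C^m\times\mathbb C$. The function $G=1-U_\nu$ extends to an entire function, bounded on each compact set uniformly in $\nu$ and $\beta$. There is also a fixed real $z_0$ such that $G(w,z_0)\ge1/2$ for all real $w$. Thus, as $\nu$, $\beta$ and the real point $w_0$ with $|w_0|\le M$ vary, the functions $G(w_0,\cdot)$ form a normal family, and no limit function vanishes identically.

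It follows that there is $\varepsilon_0>0$ such that each member of the family has modulus at least $2\varepsilon_0$ on some circle $|z|=\varrho$ with $\varrho\in[M+1,M+2]$. Otherwise some limit function would have a zero on every such circle. By Cauchy's estimates there is a uniform $\tau\in(0,1]$ such that
$$|G(w,z)|\ge\varepsilon_0\qquad\text{for }|z|=\varrho,\quad w\in\Delta:=\{w:\max_i|w_i-w_{0,i}|<\tau\}.$$
By the argument principle, the number $q$ of zeros of $G(w,\cdot)$ in $|z|<\varrho$ is the same for all $w\in\Delta$, and $q\le C$. Let $P(w,z)$ be the monic polynomial in $z$ with these zeros. Its coefficients are holomorphic on $\Delta$ and bounded by $C$.

For $\chi(y)=e^{-\beta'(x-y)\cdot(x-y)}$, consider
$$\frac1{2\pi i}\oint_{|\zeta|=M+3}\frac{\chi(w,\zeta)}{P(w,\zeta)}\,\frac{P(w,\zeta)-P(w,z)}{\zeta-z}\,d\zeta=\sum_{0\le j<q}\chi_j(w)z^j .$$
Since $|P|\ge1$ on the contour, the $\chi_j$ are holomorphic on $\Delta$ and bounded by $C$. If $(w,z)\in S$ and $w\in\Delta$, then $P(w,z)=0$, so the left side equals $\chi(w,z)$.

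On the polydisc of half the radius, each $\chi_j$ is within $C2^{-k}$ of its Taylor polynomial of total degree less than $k$. Taking real parts, we approximate $\chi$ on this part of $S$ by a real combination of the at most $Ck^m$ monomials $w^\alpha z^j$ with $|\alpha|<k$ and $j<q$.

Finally, partition the real ball $|w|\le M$ into at most $C$ Borel cells, each inside such a half polydisc. Let $V_k$ be spanned by these monomials multiplied by the indicators of the cells. ∎

**Theorem 1.** *Let $d\ge2$ and $M,\beta>0$. There are $c,C>0$, depending only on $d,M,\beta$, such that every source $p$ supported in $B_M$ satisfies*
$$E_n(p,\beta)\le C\exp\big(-cn^{1/(d-1)}\big),\qquad n\ge1 .$$
*More generally, every nonempty compact $A\subseteq B_M$ has a subset of at most $n$ points whose optimal value exceeds that of $A$ by at most this amount.*

***Proof:*** Let $r$ minimize $f$ on $W(A)$, and take any $0<\beta_1\le\beta\le\beta_0$. By Lemma 1(a), $r$ is supported in the set $S$ of Lemma 2, with $\nu=p/Z_r$. For large $n$, choose $k\ge cn^{1/m}$ with $\dim V_k+1\le n$.

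Carathéodory's theorem gives a probability measure $r_n$ on at most $n$ points of $\operatorname{supp}r$ that agrees with $r$ on $V_k$. At every slope $\beta'\in[0,\beta_0]$, the functions $Z_{r_n}$ and $Z_r$ then differ by at most $C2^{-k}$ on $B_M$, and both are at least $e^{-4\beta_0M^2}$ there. Hence
$$|f_{\beta'}(r_n)-f_{\beta'}(r)|\le C\exp(-cn^{1/m}),\qquad0\le\beta'\le\beta_0, \tag{5}$$
with constants depending only on $d,M,\beta_0,\beta_1$. Take $\beta'=\beta_0=\beta_1=\beta$. Bounded values of $n$ are covered by $0\le f\le4\beta M^2$ on $W(B_M)$. The choice $A=B_M$ gives the bound on $E_n$. ∎

In particular, however fine a grid in $B_M$ is, all but $O(\log^{d-1}(1/\varepsilon))$ of its nodes can be discarded at a loss of at most $\varepsilon$. We next treat the problem at fixed distortion.

**Theorem 2.** *Let $d\ge2$ and $M,D>0$. There are $c,C,n_0$, depending only on $d,M,D$, such that every source $p$ supported in $B_M$ satisfies*
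$$\widehat E_n(p,D)\le C\exp\big(-cn^{1/(d-1)}\big),\qquad n\ge n_0 .$$

***Proof:*** Let $X\sim p$. If $D\ge\mathbb E|X-\mathbb EX|^2$, one node at the mean has zero error, so assume otherwise. Choose a set $A_0\subset B_M$ of $K\ge2$ points that comes within $\sqrt{D/2}$ of every point of $B_M$. Put
$$\beta_1=1/(2M^2),\qquad\beta_0=\max\{\beta_1,(2\log K)/D\}.$$
For $\beta\ge\beta_0$, the uniform distribution on $A_0$ gives $F\le\log K-\beta D/2\le0\le R(D)$.

On the compact set $W(B_M)\times[0,\beta_0]$, the function $F$ is continuous, convex in $r$ and concave in $\beta$. It therefore has a saddle point $(r^*,\beta^*)$, and
$$F(r^*,\beta)\le F(r^*,\beta^*)=\inf_rF(r,\beta^*)\le R(D),\qquad0\le\beta\le\beta_0 .$$
We have $\beta^*>0$, because $\partial_\beta F(r^*,0)=\iint|x-y|^2dp\,dr^*-D>0$.

Suppose $\beta^*<\beta_1$, and take $\nu=p/Z_{r^*}$ at slope $\beta^*$. The Hessian of $\log U_\nu$ is $-2\beta^*I+4(\beta^*)^2\Sigma(y)$, where $\Sigma(y)\preceq M^2I$ is the covariance of a probability measure on $B_M$. This Hessian is negative definite, so $r^*$ is a point mass by Lemma 1(a), and we put $\tilde r=r^*$. If instead $\beta^*\ge\beta_1$, let $\tilde r$ be the approximation (5) of $r^*$ with $n-K$ nodes.

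In both cases $F(\tilde r,\beta)\le R(D)+C\exp(-cn^{1/m})$ for all $\beta\le\beta_0$ and $n\ge n_0$. The node set $A_0\cup\operatorname{supp}\tilde r$ proves the theorem. ∎

## IV. A Matching Lower Bound

**Theorem 3.** *Let $d\ge2$ and $\beta M^2>(d+2)/2$. There are a source $p$, with a $C^\infty$ density supported in $B_M$, and a constant $C$ such that*
$$E_n(p,\beta)\ge\exp\big(-Cn^{1/(d-1)}\big),\qquad n\ge1 .$$

After rescaling by $\sqrt\beta$, we may assume that $\beta=1$ and $M^2>(d+2)/2$. The proof needs four lemmas. Lemma 3 constructs the hypersurface. Lemma 4 provides a radial potential, and Lemma 5 perturbs it so that it is maximal on the hypersurface. Lemma 6 converts a test function into an error bound.

Fix the parameters
$$\gamma=(3/2)^{1/m},\qquad\eta=\sqrt\gamma-1\in(0,1/4),\qquad\delta=\eta/8,\qquad\theta=1-\delta/2 .$$
Note that $\max\{4/5,1-\delta\}<\theta<1$.

**Lemma 3.** *There are $\Lambda_0,T_0,C$, depending only on $d$, with the following property. For each $\Lambda\ge\Lambda_0$ there are real entire functions $H$, $u_1,\dots,u_m$ and $\Psi_\alpha$, $\alpha\in\mathbb Z_{\ge0}^m$, of $(t,w)\in\mathbb C\times\mathbb C^m$ such that:*

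*(a) $H(t,w)\to t$ locally uniformly as $\Lambda\to\infty$;*

*(b) $|H|$ and all the $|\Psi_\alpha|$ are at most $C\exp\big((|t|+|w|)^{1/8}\big)$;*

*(c) $|H(t,w)|\ge1$ whenever $|t|\ge T_0$, $|w|\le|t|^{5/4}$ and $\operatorname{dist}(t,(-\infty,0])\ge|t|^{1-\delta}$;*

*(d) the map $(H,u_1,\dots,u_m)$ vanishes at the origin and has an invertible Jacobian there;*

*(e) $\Psi_\alpha=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ on $\{H=0\}$.*

The essential point is that the bound in (b) does not depend on $\alpha$.

***Proof:*** Let $a_j=\Lambda^{\gamma^j}$ for $j\ge1$. Choose $\Lambda_0$ so that $a_1\ge4$ and $a_{j+1}\ge4a_j$. We construct entire functions $t_j$ ($j\ge0$) and $v_j$ ($j\ge1$) satisfying
$$v_j=v_{j+m}+\frac{t_j^2}{a_j},\qquad t_{j-1}=t_j+\frac{v_j}{a_j},\qquad j\ge1, \tag{6}$$
and put $H=t_0$ and $u_j=t_j/a_j^8$ for all $j\ge1$. Throughout, $T\ge T_0$, where $T_0$ is large in terms of $d$ only.

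**We first construct the functions and prove (a).** Given $N$, set $t_j=t$ for $j\ge N$. For $j>N$ set $v_j=w_i$, where $1\le i\le m$ and $i\equiv j\pmod m$. Apply (6) for $j=N,\dots,1$. This defines real polynomials in $(t,w)$.

Suppose $|t|\le T$ and $|w|\le T^{5/4}$. Let $J\ge0$ be the number of indices $j\ge1$ with $a_j^2\le T^{1+\eta}$, so that $a_{J+1}>T^{(1+\eta)/2}$. We claim that, for $j>J$,
$$|v_j|\le T^{5/4}+\frac{8T^2}{a_j},\qquad|t_{j-1}-t|\le2\Big(\frac{T^{5/4}}{a_j}+\frac{8T^2}{a_j^2}\Big)\le18\,T^{1-\eta}. \tag{7}$$
The last inequality follows from $a_j>T^{(1+\eta)/2}$ and $\eta<1/4$. The other two are trivial for $j>N$. If they hold for all indices above $j$, then $|t_j|\le2T$, and (6) together with $a_{j+1}\ge4a_j$ gives them for $j$.

For $N>J$, each remaining $t_j$ and $v_j$ is a polynomial, independent of $N$, in $t_J,v_{J+1},\dots,v_{J+m}$. So each function is locally bounded uniformly in $N$. Montel's theorem and a diagonal argument give a subsequence of $N$ along which all of them converge. From now on $t_j,v_j$ denote the limits. They are real entire functions satisfying (6) and (7).

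For fixed $T$ and large $\Lambda$ we have $J=0$, and (7) with $j=1$ gives (a).

**Next, we bound the growth.** By (7), $t_j$ for $j\ge J$ and $v_j$ for $j>J$ are bounded by $3T^2$. One step of (6) turns a common bound $K\ge2$ into at most $K^2$. Hence $|t_j|\le(3T^2)^{2^J}$ for all $j$.

If $J\ge1$, then $4^{\gamma^{J-1}}\le a_J\le T$, so $\gamma^{J-1}\le\log T$. Since $\gamma^{2m}>2$, we obtain $J\le2^J\le2(\log T)^{2m}$. Moreover, $\sum_{j>J}|u_j|\le4T/a_{J+1}^8\le1$. Taking $T=\max\{T_0,|t|+|w|\}$ gives
$$\max\Big\{|H|,\ \prod_{j\ge1}(1+|u_j|)\Big\}\le\exp\big(C(\log T)^{4m+1}\big)\le C\exp\big((|t|+|w|)^{1/8}\big). \tag{8}$$

**We now prove (c).** Take $T=|t|$. By (7), $|t_J-t|\le T^{1-\delta}/2$. Thus $T/2\le|t_J|\le2T$, and $t_J$ is at distance at least $T^{1-\delta}/2$ from $(-\infty,0]$. This settles the case $J=0$.

Let $J\ge1$ and $\lambda=a_J^2$. Considering the cases $\lambda\ge4T$ and $\lambda<4T$ separately gives $|t_J+\lambda|\ge T^{-\delta}\max\{T,\lambda\}/8$. By (6),
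$$t_{J-1}=\frac{t_J(t_J+\lambda)}{\lambda}+\frac{v_{J+m}}{a_J}.$$
The first term has modulus at least
$$\frac{T^{1-\delta}}{16}\max\Big\{1,\frac T\lambda\Big\}\ge\frac{T^{3/2-\delta}}{16\,a_J}.$$
By (7), the second has modulus at most $9T^{(3-\eta)/2}/a_J$. Since $\delta<\eta/2$, this is at most half the modulus of the first. Therefore
$$|t_{J-1}|\ge\tau:=T^{1-\delta}/32\ge1,$$
which settles the case $J=1$.

Let $J\ge2$. Using $\gamma=(1+\eta)^2$, $\gamma-1\ge2\eta$ and $\gamma^{3/2}\le2$, we have
$$a_{J-1}^2\le T^{1/(1+\eta)}\le\frac\tau4,\qquad\frac{a_J}{a_{J-1}}=a_{J+1}^{(\gamma-1)/\gamma^2}\ge T^{\eta/2}. \tag{9}$$
We show by downward induction on $j=J-1,\dots,1$ that
$$|v_j|\le2|t_j|^2/a_j,\qquad|t_{j-1}|\ge|t_j|. \tag{10}$$
At step $j$, the hypothesis gives $|t_j|\ge|t_i|\ge\tau$ for $j\le i\le J-1$. We claim that $|v_{j+m}|\le|t_j|^2/(2a_j)$.

If $j+m<J$, the claim follows from (10) at index $j+m$ and $a_{j+m}\ge4a_j$. If $j+m\ge J$, then $|v_{j+m}|\le T^{5/4}+8T^2/a_J$ by (7), or by (6) and (7) when $j+m=J$. So (9) yields
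$$a_j|v_{j+m}|\le T^{7/4}+8T^{2-\eta/2}\le\tau^2/2,$$
since $\tau^2=T^{2-\eta/4}/1024$. This proves the claim.

By (6), the claim gives $|t_j|^2/(2a_j)\le|v_j|\le2|t_j|^2/a_j$. Then, by (9),
$$|t_{j-1}|\ge|t_j|\Big(\frac{|t_j|}{2a_j^2}-1\Big)\ge|t_j| .$$
This proves (10), and hence $|H|=|t_0|\ge\tau\ge1$.

**Finally, we prove (d) and (e).** For each $N$, all $t_j$ and $v_j$ vanish at the origin. At that point, $dv_j=dw_j$ for $1\le j\le m$, and $dt_0-dt$ is a combination of the $dw_i$. These properties pass to the limit. Since $dt_{j-1}-dt_j=dv_j/a_j$, the differentials $dt_0,\dots,dt_m$ span $dt,dw_1,\dots,dw_m$. This is (d).

Eliminating the $v_j$ from (6) gives
$$t_j^2=a_j^2(t_{j-1}-t_j)-a_ja_{j+m}(t_{j+m-1}-t_{j+m}).$$
Divide by $a_j^{16}$ and use $a_{j+m}=a_j^{3/2}$. On $\{t_0=0\}$, this expresses $u_j^2$ as a sum of at most four real multiples of functions $u_i$ with $i\ge1$. Each coefficient has modulus at most $a_{j+m}^{10}/a_j^{16}=1/a_j\le1/4$.

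Substituting this expression for a square lowers the degree of a monomial and does not increase the sum of the absolute values of the coefficients. By induction on the degree, $u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ agrees on $\{H=0\}$ with a finite sum
$$\Psi_\alpha=\sum_{I}\lambda_{\alpha,I}\prod_{j\in I}u_j,\qquad\sum_I|\lambda_{\alpha,I}|\le1,$$
where $I$ ranges over finite sets of positive integers and the $\lambda_{\alpha,I}$ are real. This is (e). Since $|\Psi_\alpha|\le\prod_j(1+|u_j|)$, (8) gives (b). ∎

Next we construct a radial potential that is maximal on a sphere.

**Lemma 4.** *There is a radial $C^\infty$ probability density $\mu_0$, supported in $B_M$ and equal to a positive constant on $B_{M/2}$, whose transform $\varphi(\sigma)=\int e^{2\sigma x_1}\mu_0(x)\,dx$ satisfies*
$$|\varphi(\sigma)|\le C\exp\big(2M|\operatorname{Re}\sigma|-c|\sigma|^\theta\big),\qquad\sigma\in\mathbb C. \tag{11}$$
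*Moreover, there are $\kappa,t_*>0$ and an entire function $Q_0$, positive on $\mathbb R$, such that*
$$G_0(\sigma):=e^{\sigma^2}-\kappa\varphi(\sigma)=(\sigma^2-t_*)^2Q_0(\sigma). \tag{12}$$

***Proof:*** Choose $\varrho_1\in(3M/4,M)$ with $\varrho_1^2>(d+2)/2$. For $j\ge2$, take $\varrho_j$ proportional to $j^{-1/\theta}$, so that $\sum_{j\ge1}\varrho_j=M$. Let $\mu_0$ be the density of $\sum_j\varrho_jX_j$, where the $X_j$ are independent and uniform on $B_1$. The terms with $j\ge2$ sum to a vector of norm less than $M/4$, so $\mu_0=1/\operatorname{vol}(B_{\varrho_1})$ on $B_{M/2}$.

We have $\varphi(\sigma)=\prod_j\psi(\varrho_j\sigma)$, where $\psi$ is the same transform of the uniform density on $B_1$. Integration by parts gives $|\psi(\sigma)|\le e^{2|\operatorname{Re}\sigma|}\min\{1,C/|\sigma|\}$. For large $|\sigma|$, at least $c|\sigma|^\theta$ indices satisfy $C/(\varrho_j|\sigma|)\le1/e$. This proves (11), which in turn shows that $\mu_0$ is smooth.

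The product formula for Bessel functions [23, §15.41] gives
$$\psi(\sigma)=\prod_{k\ge1}\Big(1+\frac{4\sigma^2}{z_k^2}\Big)=1+\frac{2\sigma^2}{d+2}+O(\sigma^4), \tag{13}$$
where the $z_k$ are the positive zeros of the Bessel function of order $d/2$. Thus $L(t)=\log\varphi(\sqrt t)-t$ satisfies $L''<0$ on $[0,\infty)$ and $L'(0)\ge2\varrho_1^2/(d+2)-1>0$. Also $L(t)\le2M\sqrt t-t\to-\infty$. So $L$ has a unique maximizer $t_*>0$.

With $\kappa=e^{-L(t_*)}$, we get $G_0(\sigma)=e^{\sigma^2}(1-e^{L(\sigma^2)-L(t_*)})$ for real $\sigma$. This is positive except for zeros of order exactly two at $\pm\sqrt{t_*}$, which proves (12). ∎

We put $b(\sigma)=\varphi(\sigma/2)$. This is an even real entire function with $b(0)=1$ and $b\ge1$ on $\mathbb R$, and
$$|b(\sigma)|\le C\exp\big(M|\operatorname{Re}\sigma|-c|\sigma|^\theta\big). \tag{14}$$

**Lemma 5.** *For sufficiently large $\Lambda$, there is a positive measure $\nu$ with a $C^\infty$ density, supported in $B_M$ and bounded away from zero on $B_{M/2}$, such that $U_\nu\le1$ on $\mathbb R^d$ and*
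$$U_\nu(y)=1\qquad\text{whenever }y\in\mathbb R^d\text{ and }H(|y|^2-t_*,y')=0 .$$

***Proof:*** Put $h(\sigma,w)=H(\sigma^2-t_*,w)$. We divide $G_0$ by $h^2$ and show that the remainder is the transform of a small density on $B_{M/2}$. All constants below are independent of $\Lambda$.

**We first choose the contours.** Let
$$\Theta(\omega)=|\operatorname{Re}\omega|-\big(1+(\operatorname{Im}\omega)^2\big)^{(1-\delta)/2},\qquad\Omega_\ell=\{\omega\in\mathbb C:\Theta(\omega)<\ell\},$$
and let $\ell(w)=\ell_0(1+|w|)^{2/5}$. The function $\Theta$ is $2$-Lipschitz. For $\ell\ge1$, the boundary $\partial\Omega_\ell$ consists of two graphs over the imaginary axis, with slope at most $1$. We claim that, for a large constant $\ell_0\ge1$,
$$|h(\omega,w)|\ge1\qquad\text{whenever }\Theta(\omega)\ge\ell(w). \tag{15}$$
Indeed, such an $\omega$ has $|\omega|\ge\ell(w)$ and $|\operatorname{Re}\omega|\ge|\omega|^{1-\delta}/2$. For every $\lambda\ge0$,
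$$|\omega^2+\lambda|=|\omega-i\sqrt\lambda|\,|\omega+i\sqrt\lambda|\ge|\operatorname{Re}\omega|\,|\omega|\ge|\omega|^{2-\delta}/2 .$$
So $t=\omega^2-t_*$ meets all three conditions of Lemma 3(c) when $\ell_0$ is large.

On $\overline{\Omega_\ell}$ with $\ell\ge1$, we have $|\operatorname{Re}\omega|\le2\ell+|\omega|^{1-\delta}$, and hence
$$\operatorname{Re}\omega^2=2(\operatorname{Re}\omega)^2-|\omega|^2\le C\ell^2-|\omega|^2/2.$$
Since $\theta>1-\delta$, (11) gives $|G_0(\omega)|e^{M|\operatorname{Re}\omega|}\le\exp(C\ell^2-c|\omega|^\theta)$ there. Combining this with (14) and $|\sigma|^\theta\le|\omega|^\theta+|\omega-\sigma|^\theta$, we obtain
$$|G_0(\omega)b(\omega-\sigma)|\le\exp\big(C\ell^2+M|\operatorname{Re}\sigma|-c|\sigma|^\theta-c|\omega|^\theta\big) \tag{16}$$
for all $\omega\in\overline{\Omega_\ell}$ and $\sigma\in\mathbb C$.

**Next, we carry out the division.** For $\ell\ge\ell(w)$ and $\sigma\notin\partial\Omega_\ell$, define
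$$I_\ell(\sigma,w)=\frac1{2\pi i}\int_{\partial\Omega_\ell}\frac{G_0(\omega)\,b(\omega-\sigma)}{h(\omega,w)^2\,(\omega-\sigma)}\,d\omega ,$$
with the boundary positively oriented. By (15) and (16), the integral converges and the contour can be moved between any two admissible values of $\ell$. The only possible pole in between is $\omega=\sigma$.

Let $Q(\sigma,w)$ be the common value of $I_\ell$ for those $\ell\ge\ell(w)$ with $\sigma\in\Omega_\ell$. One $\ell$ serves for all $(\sigma,w)$ in a bounded set, so $Q$ is entire. The symmetries $\omega\mapsto-\omega$ and $\omega\mapsto\bar\omega$ show that $Q$ is even in $\sigma$ and real. The same then holds for the remainder
$$\Gamma(\sigma,w)=G_0(\sigma)-h(\sigma,w)^2Q(\sigma,w). \tag{17}$$
For $\ell\ge\ell(w)$, the definition of $Q$ and the residue theorem give
$$\Gamma=G_0-h^2I_\ell\quad\text{if }\sigma\in\Omega_\ell,\qquad\Gamma=-h^2I_\ell\quad\text{if }\sigma\notin\overline{\Omega_\ell}.$$

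Given $(\sigma,w)$, choose $\ell\in\{\ell(w),\ell(w)+4\}$ with $|\Theta(\sigma)-\ell|\ge2$. Then $|\omega-\sigma|\ge1$ on the contour. We bound $I_\ell$ by (15) and (16). If $\sigma\in\Omega_\ell$, we also bound $G_0(\sigma)$ by (16) with $\omega=\sigma$. The result is
$$|\Gamma(\sigma,w)|\le\big(1+|h(\sigma,w)|^2\big)\exp\big(C(1+|w|)^{4/5}+M|\operatorname{Re}\sigma|-c|\sigma|^\theta\big).$$

Since $\Gamma$ is even in $\sigma$, the function $\Phi(y)=\Gamma(\sqrt{y\cdot y},y')$ is entire on $\mathbb C^d$, and it is real. By (2), Lemma 3(b) and $\theta>4/5$,
$$|\Phi(y)|\le C\exp\big(M|\operatorname{Re}y|+C|y|^{4/5}\big),\qquad|\Phi(i\xi)|\le Ce^{-c|\xi|^\theta}\quad(\xi\in\mathbb R^d). \tag{18}$$
Thus $\Phi$ has the representation (3), with a smooth real $g$ supported in $B_{M/2}$.

**Finally, we let $\Lambda\to\infty$.** By Lemma 3(a), $h(\omega,w)\to\omega^2-t_*$ locally uniformly. On a compact set of $(\sigma,w)$, fix one large $\ell$. Dominated convergence, justified by (15) and (16), together with (12) and Cauchy's formula, gives
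$$Q(\sigma,w)\to\frac1{2\pi i}\int_{\partial\Omega_\ell}\frac{Q_0(\omega)b(\omega-\sigma)}{\omega-\sigma}\,d\omega=Q_0(\sigma)$$
uniformly on that set. Hence $\Phi\to0$ pointwise, by (12) and (17). By (3), (18) and dominated convergence, $\sup|g|\to0$.

For large $\Lambda$, the measure
$$d\nu=e^{|x|^2}\big(\kappa\mu_0(x)+g(x)\big)\,dx$$
is therefore positive, and its density is bounded away from zero on $B_{M/2}$. For real $y$ we have $e^{|y|^2}U_\nu(y)=\kappa\varphi(|y|)+\Phi(y)$. By (17),
$$e^{|y|^2}\big(1-U_\nu(y)\big)=H(|y|^2-t_*,y')^2\,Q(|y|,y'). \tag{19}$$
By (11) and (18), $U_\nu(y)\le Ce^{2M|y|-|y|^2}<1$ outside a ball that does not depend on $\Lambda$. On that ball $Q(|y|,y')>0$ for large $\Lambda$, because $Q_0>0$ on $\mathbb R$. Both assertions now follow from (19). ∎

**Lemma 6.** *Let $\nu,r^*,p$ be as in Lemma 1(b), and suppose that $\nu$ has a density bounded away from zero on $B_{M/2}$. Let $\Psi$ be a real entire function on $\mathbb C^d$ with $|\Psi(y)|\le K\exp(|y|^{1/2})$. If $r$ is a finitely supported probability measure and $\Psi$ vanishes on its support, then*
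$$f(r)-f^*\ge cK^{-4}\Big(\int\Psi^2dr^*\Big)^2,$$
*where $c$ does not depend on $\Psi$, $K$ or $r$.*

***Proof:*** By (2) and (14), the Paley-Wiener theorem applies to $\Phi(y)=\Psi(y)^2b(\sqrt{y\cdot y})$. It gives (3) with $\sup|g|\le CK^2$. Since $b\ge1$ on $\mathbb R$ and $r^*$ is supported in $B_M$,
$$e^{-M^2}\int\Psi^2dr^*\le\int e^{-|y|^2}\Phi(y)\,d(r^*-r)(y)=\int_{B_{M/2}}e^{|x|^2}g(x)\big(Z_{r^*}(x)-Z_r(x)\big)\,dx .$$
By the Cauchy-Schwarz inequality, the right side is at most $CK^2\big(\int(Z_r-Z_{r^*})^2d\nu\big)^{1/2}$. Now apply (1), which also shows that $f(r^*)=f^*$. ∎

***Proof of Theorem 3:*** Fix $\Lambda$ and $\nu$ as in Lemma 5. Regard $H$, $u=(u_1,\dots,u_m)$ and the $\Psi_\alpha$ as functions of $y$, through the substitution $(t,w)=(y\cdot y-t_*,y')$. This substitution is a local diffeomorphism at $y^\circ=(0,\dots,0,\sqrt{t_*})$, and it sends $y^\circ$ to the origin.

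By Lemma 3(d), $u$ is therefore a coordinate system on the real hypersurface $\{H=0\}$ near $y^\circ$. For a small fixed $s>0$, let $r^*$ be the probability measure on this piece of the hypersurface under which $u$ is uniform on $[-s,s]^m$. By Lemma 5, $r^*$ is carried by $\{U_\nu=1\}$. By Lemma 1(b),
$$p=Z_{r^*}\,\nu$$
is a source with a $C^\infty$ density supported in $B_M$, and $r^*$ is optimal for it.

Let $A\subset\mathbb R^d$ be any set of at most $n$ nodes, and put $k=\lfloor n^{1/m}\rfloor$. Since $(k+1)^m>n$, there are real numbers $\lambda_\alpha$, $\alpha\in\{0,\dots,k\}^m$, such that $\sum|\lambda_\alpha|=1$ and $\Psi=\sum\lambda_\alpha\Psi_\alpha$ vanishes on $A$.

By Lemma 3(b), $|\Psi(y)|\le K\exp(|y|^{1/2})$ with $K$ independent of $n$ and $A$. By Lemma 3(e), $\Psi=\sum\lambda_\alpha u^\alpha$ on $\operatorname{supp}r^*$, so (4) gives $\int\Psi^2dr^*\ge e^{-Ck}$. Lemma 6 now yields $f(r)-f^*\ge e^{-Ck}$ for every $r\in W(A)$, after enlarging $C$. ∎

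The same construction gives the lower bound at fixed distortion.

**Theorem 4.** *For each $d\ge2$ there is $c_d>0$ with the following property. If $0<D\le c_dM^2$, then there are a source $p$, with a $C^\infty$ density supported in $B_M$, and a constant $C$ such that*
$$\widehat E_n(p,D)\ge\exp\big(-Cn^{1/(d-1)}\big),\qquad n\ge1 .$$

***Proof:*** Take $p$ and $r^*$ from the proof of Theorem 3, with $\beta=1$ and radius $\sqrt{d+2}$. Let $D_0>0$ be the derivative of $f_\beta(r^*)$ at $\beta=1$. At distortion $D_0$, the concave function $F(r^*,\cdot)$ is maximal at $\beta=1$. Hence $(r^*,1)$ is a saddle point, and $R(D_0)=f^*-D_0$.

Choosing $\beta=1$ in the definition of $\widehat E_n$ gives $\widehat E_n(p,D_0)\ge E_n(p,1)$. Dilating the source by $\sqrt{D/D_0}$ replaces $D_0$ by $D$ and leaves this error unchanged. So we may take $c_d=D_0/(d+2)$. ∎

## V. The Uniform Source

The experiments in [6] use the uniform source on an interval. For its analogue on a ball, we determine the rate up to the constant in the exponent. It is faster than the rate in Theorem 3, which shows that the source there cannot be rotationally invariant.

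**Theorem 5.** *Let $d\ge2$ and $\beta M^2>(d+2)/2$, and let $p$ be uniform on $B_M$. For all sufficiently large $n$,*
$$\exp\big(-Cn^{1/(d-1)}\log n\big)\le E_n(p,\beta)\le\exp\big(-cn^{1/(d-1)}\log n\big).$$
*An upper bound of the same form holds for each rotationally invariant source on $B_M$.*

***Proof:*** Again take $\beta=1$. Let $p$ be rotationally invariant. By convexity, averaging a minimizer over rotations gives a rotationally invariant minimizer $r^*$ on $B_M$. With $\nu=p/Z_{r^*}$, the potential $U_\nu$ is radial and analytic, and tends to zero at infinity. It therefore equals $1$ at only finitely many radii. By Lemma 1(a), $r^*$ is a finite mixture of uniform measures on spheres centred at the origin, one of which may have radius zero.

**Upper bound.** On the sphere of radius $\varrho$, the kernel equals $e^{-|x|^2-\varrho^2}e^{2x\cdot y}$. For $x\in B_M$, it is within $C(2M^2)^k/k!$ of a polynomial in $y$ of degree less than $k$. The restrictions of these polynomials to a sphere form a space of dimension $O(k^m)$. Applying Carathéodory's theorem on each sphere gives $O(k^m)$ nodes with error at most $C(2M^2)^k/k!$, as required.

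**Lower bound.** Let $p$ be uniform. If $r^*$ were $\delta_0$, then (13) would give
$$U_\nu(y)=e^{-|y|^2}\psi(M|y|)=1+\Big(\frac{2M^2}{d+2}-1\Big)|y|^2+O(|y|^4),$$
contradicting $U_\nu\le1$. Hence $r^*$ gives positive mass to a sphere of positive radius. The law of $y'$ under $r^*$ thus dominates a positive multiple of Lebesgue measure on a small cube $[-s,s]^m$. Also $\nu\ge p$, so Lemma 6 applies.

Given $n$ nodes, put $k=\lfloor n^{1/m}\rfloor$. Choose a polynomial $P$, normalized as in (4), such that $\Psi(y)=P(y')$ vanishes at all of them. Then
$$|\Psi(y)|\le\max\{1,|y|\}^{mk}\le(2mk)!\,\exp(|y|^{1/2}).$$
Lemma 6 and (4) give $E_n(p,1)\ge c\,((2mk)!)^{-4}e^{-Ck}$, which is the stated bound. ∎

## VI. Conclusion

We have determined how far non-uniform grids can improve the convergence rate of [6] for bounded sources under squared error. For fixed $d\ge2$, $M$ and $\beta$ with $\beta M^2>(d+2)/2$, the best $n$ nodes have worst-case error $\exp(-\Theta(n^{1/(d-1)}))$. The same holds at fixed distortion when $D/M^2$ is small. Thus the node count $O(\varepsilon^{-d})$ can be reduced to order $\log^{d-1}(1/\varepsilon)$, and no further. We have not determined how the constants depend on $d$ and $\beta M^2$, or the cost of finding optimal nodes.
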